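# A Short Analysis of the Greedy Algorithm for the Edge Metric Dimension Problem, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Hou, Liu, Wu, Rainwater and Gao stated that the entropy greedy algorithm for the edge metric dimension has approximation ratio $1+\ln n+\ln(\log_2 n)$ on connected graphs with $n$ vertices. We show that this is false as printed: the worst-case ratio of that algorithm is asymptotically as large as $2\ln n$. The statement is true with the number $m\ge2$ of edges in place of $n$. We give a short proof of this corrected theorem, which counts permutations and does not use submodularity.

**Keywords:** Edge metric dimension · Greedy algorithm · Approximation ratio · Permutation group

## 1 Introduction

Slater [12] and Harary and Melter [6] initiated the study of the metric dimension, the least number of landmarks whose distances identify every vertex of a graph. Kelenc, Tratnik and Yero [10] asked for landmarks that identify every edge.

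Let $G=(V,E)$ be a simple connected graph with $n$ vertices and $m$ edges. For $v\in V$ and $e=uw\in E$, put $d_v(e)=\min\{d(v,u),d(v,w)\}$. The vertex $v$ *distinguishes* the edges $e,e'$ if $d_v(e)\ne d_v(e')$. A set $S\subseteq V$ is an *edge metric generator* if each edge $e$ is determined by the numbers $d_s(e)$, $s\in S$. The least size of such a set is the *edge metric dimension* $\dim_e(G)$.

Kelenc et al. [10] proved that computing $\dim_e(G)$ is NP-hard and obtained an $O(\log m)$-approximation from set cover. Berman, DasGupta and Kao [1] introduced an entropy greedy algorithm for test set problems, and Hauptmann, Schmied and Viehmann [7] used it to approximate the metric dimension within $1+\ln n+\ln(\log_2 n)$.

Huang et al. [8, Theorem 3.2] stated the same ratio for the edge version of the algorithm. Their proof takes the initial entropy to be $\log_2(n!)$, but the objects being partitioned are edges, so it is $\log_2(m!)$. With this value their calculation gives the ratio

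$$1+\ln\frac{\log_2(m!)}{\dim_e(G)}\ \le\ 1+\ln m+\ln(\log_2 m). \tag{1}$$

**We prove (1) for all connected graphs with at least two edges. We do not prove the printed statement in general, because it is false (Theorem 4.3).** This remark concerns the conference text [8]; we have not consulted any later version. We claim no novelty for the bound (1) itself.

The earlier analyses of this algorithm known to us rest on the submodularity of the entropy decrease. In [8] this is proved by a binomial inequality for two-way splits, followed by a reduction of general splits to two-way splits. The proof then invokes a lemma of [1] and a theorem on submodular cover from [5]. Here one injective map and one chain of inequalities replace all of these steps, and the only outside fact used is the orbit–stabilizer theorem.

The entropy and its interpretation as a count of permutations come from [1]. Our observation is that the orbit argument used by Blaha [2] for greedy bases of permutation groups applies directly to it. The final estimate is the usual one for greedy covering (see [5]). The counterexample adapts the classical bad instances for greedy set cover [9, 13]. It represents elements by pairs and uses binary labels, as do constructions for test sets [3, 4].

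Section 2 describes the algorithm and proves the counting lemma. Section 3 deduces (1) and bounds in terms of $n$. Section 4 contains the counterexample and is not needed for the upper bounds.

## 2 Approximation Algorithm

From now on $G$ is simple and connected and $m\ge2$. Write $k=\dim_e(G)$, so that $k\ge1$. Generators exist: $V$ is one, since an edge is determined by the vertices at distance $0$ from it.

**Definition 2.1.** For $\Gamma\subseteq V$, write $e\equiv_\Gamma e'$ if no vertex of $\Gamma$ distinguishes $e$ and $e'$. If $E_1,\dots,E_t$ are the classes of this relation, the *entropy* of $\Gamma$ and the *gain* of a vertex $v$ are

$$H(\Gamma)=\log_2\prod_{i=1}^t|E_i|!,\qquad \Delta_vH(\Gamma)=H(\Gamma)-H(\Gamma\cup\{v\}).$$

Thus $H(\emptyset)=\log_2(m!)$, and $H(\Gamma)=0$ exactly when $\Gamma$ is an edge metric generator.

**Definition 2.2.** Let $P(\Gamma)$ be the group of permutations $\pi$ of $E$ such that $d_w\circ\pi=d_w$ for all $w\in\Gamma$. For $v\in V$, let

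$$O_v(\Gamma)=\{d_v\circ\pi:\pi\in P(\Gamma)\}$$

be the orbit of the function $d_v$ under this group.

**Lemma 2.3.** *Let $\Gamma\subseteq V$.*

(a) *For every vertex $v$, we have $\Delta_vH(\Gamma)=\log_2|O_v(\Gamma)|$. In particular, each gain is $0$ or at least $1$.*

(b) *For every edge metric generator $S$, we have $H(\Gamma)\le\sum_{s\in S}\Delta_sH(\Gamma)$.*

*Proof.* The group $P(\Gamma)$ consists of the permutations mapping each class to itself, so $H(\Gamma)=\log_2|P(\Gamma)|$. The stabilizer of $d_v$ in $P(\Gamma)$ is $P(\Gamma\cup\{v\})$, so (a) is the orbit–stabilizer theorem.

Since $S$ is a generator, the numbers $d_s(\pi(e))$, $s\in S$, determine the edge $\pi(e)$. Hence $\pi\mapsto(d_s\circ\pi)_{s\in S}$ is injective, and $|P(\Gamma)|\le\prod_{s\in S}|O_s(\Gamma)|$. Taking logarithms gives (b). □

The following is Algorithm 1 of [8]. It is written there in terms of the potential $f(\Gamma)=H(\emptyset)-H(\Gamma)$, whose increments are the gains above.

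**Algorithm 1**

*Input:* a simple connected graph $G$. *Output:* an edge metric generator.

1. Start with $\Gamma=\emptyset$.
2. While some vertex has positive gain, add to $\Gamma$ a vertex of largest gain, breaking ties arbitrarily.
3. Return $\Gamma$.

## 3 Theoretical Analysis

**Theorem 3.1.** *On a connected graph with $m\ge2$ edges and edge metric dimension $k$, Algorithm 1 returns an edge metric generator whose size $g$ satisfies*

$$\frac gk\ \le\ 1+\ln\frac{\log_2(m!)}{k}\ \le\ 1+\ln m+\ln(\log_2m).$$

*Proof.* Let $h_i$ be the entropy after $i$ steps, and apply Lemma 2.3(b) with $|S|=k$. At termination all gains vanish, so $h_g=0$. The output is therefore a generator, and $g\ge k$.

Step $i+1$ gains at least $h_i/k$ by Lemma 2.3(b), so $h_{i+1}\le(1-1/k)h_i\le\exp(-1/k)\,h_i$. Each of the last $k$ steps gains at least $1$ by Lemma 2.3(a). Hence

$$k\ \le\ h_{g-k}\ \le\ \exp\!\Big(-\frac{g-k}{k}\Big)\log_2(m!).$$

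Taking logarithms gives the first inequality. The second follows from $m!\le m^m$ and $k\ge1$. □

This completes the proof of the corrected theorem. It has the following consequences in terms of $n$.

**Corollary 3.2.** *On a connected graph with $n\ge3$ vertices, Algorithm 1 has ratio at most $1+2\ln n$. If the average degree is at most $k$, the ratio is at most $1+\ln n+\ln(\log_2n)$.*

*Proof.* We have $\log_2(m!)\le2m\log_2n$, which gives the second claim.

For the first we need $\log_2(m!)\le kn^2$. This is clear for $n=3$, so let $n\ge4$. On the edges at a vertex $u$, each $d_s$ takes only the values $d(s,u)$ and $d(s,u)-1$. This gives the known bound $\deg u\le2^k$, so $2m\le n\min\{n,2^k\}$. It remains to check that

$$\frac{\min\{n,2^k\}}{k}\le\frac{n}{\log_2n}.$$

This is immediate if $k\ge\log_2n$. Otherwise it holds because the convex function $2^x/x$ is at most $n/\log_2n$ at both ends of $[1,\log_2n]$. □

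## 4 Lower Bound

We construct graphs with about $4N$ vertices on which the algorithm, after a short first phase, faces a bad set cover instance with $N^2$ elements.

Let $a$ be a sufficiently large integer. All asymptotic notation refers to $a\to\infty$. Put

$$p=a^2,\qquad q=2^a-1,\qquad N=2^p-1,\qquad L=\lfloor(q-1)\ln(N/q^2)\rfloor .$$

Then $q$ divides $N$, and

$$p=o(q),\qquad L=(1-o(1))\,q\ln N,\qquad q+2L=o(N).$$

**The blocks.** Let $N_0=N$. For $1\le j\le L$, let $b_j$ be the least multiple of $q$ greater than $N_{j-1}/q$, and let $N_j=N_{j-1}-b_j$. Since $b_j\le N_{j-1}/q+q$, we have

$$N_j+q^2\ \ge\ \Big(1-\frac1q\Big)(N_{j-1}+q^2).$$

As $1-1/q\ge\exp(-1/(q-1))$, it follows that $N_j+q^2\ge(q^2/N)(N+q^2)>q^2$ for $j\le L$. So every $N_j$ is a positive multiple of $q$. The *blocks* $B_j=\{N_j+1,\dots,N_{j-1}\}$ are disjoint intervals of sizes $b_j\le N/q+q=o(N)$.

**The graph.** The vertex set is the disjoint union of four sets

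$$X=\{x_1,\dots,x_N\},\quad X'=\{x'_1,\dots,x'_N\},\quad Y=\{y_1,\dots,y_N\},\quad Z$$

of size $N$ and three sets $I_X,I_Y,I_Z$ of size $p$. Thus $n=4N+3p$. Let $I=I_X\cup I_Y\cup I_Z$.

For $U\in\{X,Y,Z\}$, label the vertices $u\in U$ bijectively by the nonempty subsets $\lambda(u)$ of $I_U$. Put $\lambda(x'_s)=\lambda(x_s)$. Choose a set of $q+2L$ vertices

$$W=\{w_1,\dots,w_q,\ r_1,\dots,r_L,\ c_1,\dots,c_L\}\subseteq Z,$$

and let $A=X\cup X'\cup(Z\setminus W)$. The edges are as follows.

- Every vertex of $A$ is joined to every vertex of $Y$. These are the *main edges*.
- Every $u\notin I$ is joined to the vertices of $\lambda(u)$.
- The vertex $w_h$ is joined to all $x_s$ with $s\equiv h\pmod q$.
- The vertex $r_j$ is joined to all $x_s$ with $s\in B_j$.
- The vertex $c_j$ is joined to all of $X$ and to all $y_t$ with $t\notin B_j$.

Every edge that is not main meets $I\cup W$. So there are $o(N^2)$ such edges, and $m=(3+o(1))N^2$.

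Every vertex has a neighbour in $A\cup Y$; for vertices of $I_Z$ this holds because $2^{p-1}>|W|$. Hence the graph is connected and has diameter at most $4$. Moreover, for every main edge $e$ and every vertex $v$,

$$d_v(e)=\begin{cases}0&\text{if $v$ is an end of $e$,}\\ 1&\text{if $v$ is not an end of $e$ but is adjacent to one,}\\ 2&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 4.1.** *The classes of $\equiv_I$ with more than one element are the $N^2$ pairs $T_{st}=\{x_sy_t,\ x'_sy_t\}$. The vertices distinguishing $T_{st}$ are exactly $x_s$, $x'_s$, the $w_h$ with $h\equiv s\pmod q$, any $r_j$ with $s\in B_j$, and any $c_j$ with $t\in B_j$.*

*Proof.* Both $x_s$ and $x'_s$ distinguish $T_{st}$. By (2), another vertex does so if and only if it is adjacent to exactly one of $x_s,x'_s$ and not to $y_t$. This gives the stated list, which contains no vertex of $I$.

The set $I$ is independent. For an edge $iu$ with $i\in I$, the only vertex of $I$ at distance $0$ is $i$, and those at distance at most $1$ form $\lambda(u)$. For an edge $uv$ missing $I$, no vertex of $I$ is at distance $0$, and those at distance $1$ form $\lambda(u)\cup\lambda(v)$. This union determines both labels, because $u$ and $v$ lie in different sets among $X\cup X'$, $Y$, $Z$. Thus two distinct equivalent edges must be of the form $x_su$, $x'_su$, where $u\in Y$ or $u\in\lambda(x_s)$.

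Suppose that $u\in\lambda(x_s)$. Take $w_h$ adjacent to $x_s$ and take $i\in\lambda(w_h)$. Then $d_i(x_su)\le2$. All neighbours of $i$ lie in $Z$, and no vertex of $Z$ is adjacent to $x'_s$ or $u$, so $d_i(x'_su)\ge3$. These two edges are therefore not equivalent. □

**Lemma 4.2.** *The first $3p$ vertices chosen by Algorithm 1 are those of $I$.*

*Proof.* Let $\Gamma\subsetneq I$. We show that every vertex outside $I$ has gain $o(N^2)$, uniformly, while every vertex of $I\setminus\Gamma$ has gain at least $N^2/3$.

Let $v\notin I$. By (2), $d_v$ is constant on the main edges apart from at most $3N(N/q+q)$ exceptions. The constant is $1$ if $v\in A\cup Y$ or $v=c_j$, and it is $2$ if $v=w_h$ or $v=r_j$. So $d_v$ equals this constant outside a set of $\ell=o(m)$ edges, with $\ell$ independent of $v$, and its values lie in $\{0,\dots,4\}$. The same holds for every function in $O_v(\Gamma)$. Hence

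$$|O_v(\Gamma)|\le\binom m\ell5^\ell=2^{o(m)},$$

and the gain is $o(N^2)$ by Lemma 2.3(a).

Now let $i\in I_U\setminus\Gamma$, where $U\in\{X,Y,Z\}$. There are $(N-1)/2$ disjoint pairs $\{u,u^+\}\subseteq U$ whose labels differ exactly in $i$. At least $N/3$ of them avoid $W$. Take such a pair and any $v\in Y$, or any $v\in X$ if $U=Y$. By (2), the main edges $uv$ and $u^+v$ are distinguished by $i$ and by no other vertex of $I$.

This gives at least $N^2/3$ disjoint pairs of edges. Swapping the edges within any subfamily of these pairs is a permutation $\pi\in P(\Gamma)$, and different subfamilies give different functions $d_i\circ\pi$. By Lemma 2.3(a), the gain of $i$ is at least $N^2/3$. □

**Theorem 4.3.** *On these graphs, every run of Algorithm 1 has ratio at least $(2-o(1))\ln n$. In particular, for large $a$ its ratio exceeds $1+\ln n+\ln(\log_2n)$.*

*Proof.* By Lemma 4.1, $I\cup\{w_1,\dots,w_q\}$ is an edge metric generator, so $k\le q+3p$. By Lemma 4.2, the algorithm first chooses $I$. We claim that it then chooses all $2L$ vertices $r_j,c_j$, which we call *block vertices*.

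Suppose that $\Gamma$ consists of $I$ and a proper subset of the block vertices. By Lemma 4.1, the classes of $\equiv_\Gamma$ with more than one element are the $T_{st}$ with $(s,t)\in R\times C$, where

$$R=\{1,\dots,N\}\setminus\bigcup_{r_j\in\Gamma}B_j,\qquad C=\{1,\dots,N\}\setminus\bigcup_{c_j\in\Gamma}B_j .$$

The gain of a vertex is the number of these pairs that it distinguishes. Both $R$ and $C$ contain $\{1,\dots,N_L\}$ and are disjoint unions of intervals of lengths divisible by $q$. So each $w_h$ has gain $|R||C|/q$, and each $x_s$ or $x'_s$ has gain at most $|C|\le|R||C|/q$. Apart from these and the block vertices, all vertices have gain $0$.

Let $j$ be the least index with $\{r_j,c_j\}\not\subseteq\Gamma$. Then $|R|,|C|\le N_{j-1}<qb_j$. If $r_j\notin\Gamma$, its gain is $b_j|C|>|R||C|/q$. If $c_j\notin\Gamma$, its gain is $b_j|R|>|R||C|/q$. So the next vertex chosen is a block vertex, and the claim follows by induction.

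The ratio is therefore at least

$$\frac{2L}{q+3p}=(2-o(1))\ln N=(2-o(1))\ln n.\qquad\square$$

Since $m=\Theta(n^2)$ here, the leading terms $\ln m$ in Theorem 3.1 and $2\ln n$ in Corollary 3.2 are both best possible for Algorithm 1. We make no claim about other algorithms.
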